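\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\X}{\mathcal S}
\newcommand{\M}{\mathcal M}
\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf P}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\pred}[1]{\mathbf 1_{\{#1\}}}
\newcommand{\nrm}[1]{\left\Vert #1\right\Vert}
\newcommand{\dT}{d_{\mathrm T}}

\title{The Critical Mixing Exponent for\\
Talagrand's Convex Distance Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider finite-valued sequences whose $\eta$-mixing coefficients at lag
$m$ are at most $m^{-\alpha}$. We show that Talagrand's convex distance
inequality, with a constant independent of the length and of the alphabet,
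holds if $\alpha>1$ and fails if $\alpha<1$. The failure is the main
result. For every nonincreasing rate with $m\eta_m/\log^2m\to\infty$, we
construct stationary processes, on growing alphabets, that mix at this
rate and have two sets of probability at least $1/3$ at arbitrarily large
convex distance. These processes satisfy McDiarmid's inequality for every
weighted Hamming metric, with almost the constant of the independent case.
The positive result holds for rates $O(1/(m\log^am))$, $a>5$, and is derived
from a linear programming inequality for couplings.
\end{abstract}

\section{Introduction}
\subsection{Background}

Kontorovich \cite{kont06}, extending his work with Ramanan \cite{kr},
proved that summable $\eta$-mixing coefficients give Gaussian
concentration for every weighted Hamming metric. The weights are arbitrary,
but they are fixed before the sample is drawn. For independent variables,
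Talagrand's convex distance inequality \cite{tal} allows them to be chosen
afterwards, and most of its applications depend on this freedom. We ask how
fast a process must mix for the same to be allowed.

The closest earlier result is Samson's \cite{samson}, which builds on
Marton's transportation method \cite{marton96}; see also
\cite{marton03,paulin}. It gives the convex distance inequality with a
dimension-free constant when the \emph{square roots} of the coefficients
are summable. For the rate $m^{-\alpha}$ this means $\alpha>2$. We know of
no published result that locates the true exponent.

We show that it is $1$, when the constant is required to be uniform over
finite alphabets, as it is in all the results just cited
(Corollary~\ref{cor:critical}). Theorem~\ref{thm:main} gives counterexamples
at every nonincreasing rate of larger order than $\log^2m/m$.
Theorem~\ref{thm:positive} proves the inequality at rates
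$O(1/(m\log^am))$, $a>5$. We do not decide the logarithmic window in
between, which includes $\alpha=1$, nor the exponent for a fixed alphabet.

The usual way to destroy concentration is to make some sum fluctuate too
much. In our examples no sum does, and neither does any other function
that is Lipschitz for fixed weights. They are so close to independent that
their coupling matrix, in the sense of \cite{cckr,krag}, can have norm
arbitrarily close to $1$. Only weights that depend on the sample detect the
failure.

The construction uses coalescing ancestral lines to let several observers
agree on a random bit, although any given variable is unlikely to be
consulted. This use of coalescence is due to Benjamini, Schramm and Wilson
\cite{bsw}, and lines with power-law steps appear in Hammond and Sheffield
\cite{hs}. Each observer then wraps the bit in layers of one-time pads, in
the manner of \cite{chaum}. Erasing an interval of keys hides what is
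inside, which produces mixing. Each layer can be opened by any one of many
keys, which produces convex distance. The work lies in placing the keys so
that both effects occur at once.

\subsection{Notational conventions}

The alphabet $\X$ is finite unless stated otherwise, and
$X_i^j=(X_i,\dots,X_j)$. Intervals of time consist of integers. We write
$|\cdot|$ for the Euclidean norm of a vector or the length of an interval,
$\mu f=\sum_x\mu(x)f(x)$, and $H(\cdot\,|\,\cdot)$ for relative entropy.

For $X$ with law $P$ on $\X^n$ and $i<j$, let
\[
\bar\eta_{ij}=\max\nrm{\mathcal L(X_j^n\mid X_1^i=yz)
 -\mathcal L(X_j^n\mid X_1^i=yz')}_{\mathrm{TV}},
\]
the maximum being over prefixes $yz,yz'$ of positive probability, with
$y\in\X^{i-1}$ and $z,z'\in\X$. A \emph{rate} is a positive nonincreasing
sequence $\eta=(\eta_m)_{m\ge1}$, and $P$ \emph{obeys} $\eta$ if
$\bar\eta_{ij}\le\eta_{j-i}$ for all $i<j$.

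For $w\in[0,\infty)^n$ put $d_w(x,y)=\sum_iw_i\pred{x_i\ne y_i}$. The convex
distance to a set $A$ is
\[
\dT(x,A)=\max_{|w|\le1}\ \min_{y\in A}d_w(x,y).
\]
The convex distance inequality with constant $C$ asserts that
\begin{equation}\label{eq:tal}
P(A)\,P\{\dT(\cdot,A)\ge t\}\le e^{-t^2/(2C^2)}
\qquad\text{for all }A\subset\X^n,\ t>0.
\end{equation}

\section{Mixing processes without convex concentration}

The main result of the paper is the following.

\begin{thm}\label{thm:main}
Let $\eta$ be a rate with $m\eta_m/\log^2m\to\infty$, and let
$\tau,\eps>0$. There are a finite alphabet $\X$ and a stationary, finitely
dependent process $(X_i)_{i\in\ZZ}$ on $\X$ with these properties.
\begin{enumerate}
\item[(a)] For every $n$, the law of $X_1^n$ obeys $\eta$.
\item[(b)] For every $n$, every $w\ne0$ and every $f$ that is $1$-Lipschitz
for $d_w$,
\[
\P\{|f(X_1^n)-\E f(X_1^n)|>t\}\le
2\exp\Bigl(-\frac{2t^2}{(1+\eps)^2|w|^2}\Bigr),\qquad t>0.
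\]
\item[(c)] For some $n$ there is $A\subset\X^n$ with
\[
\P\{X_1^n\in A\}\ge\tfrac13,\qquad \P\{\dT(X_1^n,A)\ge\tau\}\ge\tfrac13 .
\]
\end{enumerate}
If $\eta_m=m^{-\alpha}$ with $1/2\le\alpha<1$, then for every
$n\ge n_0(\alpha,\eps)$ the process can be chosen so that (c) holds for
this $n$ with $\tau=c\,n^{(1-\alpha)/4}/\log^2n$, where $c>0$ is absolute.
\end{thm}

In this section $c$ and $C$ are absolute positive constants. The process has
two parameters: a sufficiently large power of two $g$, and a number $k$.
Put $L=\log g$, assume that
\[
10^4\le k\le\sqrt g/L,
\]
and let $D$ be the power of two with $10^4g^2L\le D<2\cdot10^4g^2L$. Define
\[
q_m=\binom{2m}{m}4^{-m}(1-g^{-2})^m,\qquad m\ge0.
\]
This sequence decreases from $q_0=1$, and
\begin{equation}\label{eq:q}
q(z):=\sum_mq_mz^m=\bigl(1-(1-g^{-2})z\bigr)^{-1/2},\qquad
\sum_mq_m=g,\qquad q_m\le(m+1)^{-1/2}.
\end{equation}
All the primitive random variables below are independent.

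\begin{enumerate}
\item \emph{Votes.} Each time $i\in\ZZ$ has a vote $(\zeta_i,\sigma_i)$,
where $\P\{\zeta_i>m\}=q_m$ and $\sigma_i$ is a uniform sign. The parent of
$i$ is $i-\zeta_i$.

\item \emph{Lines.} Each time $t$ has a delay $\zeta'_t$ with
$\P\{\zeta'_t=m+1\}=q_m/g$. The line of $t$ consists of $t-\zeta'_t$ and all
its ancestors. Let $S_t$ be the part of the line in $[t-D+g,t)$.

\item \emph{Blocks.} Bisect $[t-D,t)$ repeatedly, down to length $g$, and
call the resulting intervals dyadic. Write $3J$ for $J$ together with the
two adjacent intervals of the same length. A dyadic interval $J$ is
\emph{clean} if $3J\cap S_t=\emptyset$. The blocks of $t$ are the maximal
dyadic intervals that are clean or have length $g$. They partition
$[t-D,t)$.

\item \emph{Probes.} For each $t$ and each of its dyadic intervals, of
length $G$ say, choose
\[
r_G=\lceil L^2g/\sqrt G\,\rceil\le2L^2g/\sqrt G
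\]
independent uniform points of the interval. These are its probes.

\item \emph{Keys.} Let $\M_0=\{-1,0,1\}^D$. Let $\M_{a+1}$ be the disjoint
union of $\M_a$ and the set of partial maps from $\{1,\dots,D\}$ to $\M_a$.
Give each finite set $\M_a$ an arbitrary cyclic group structure. Each time
$i$ has a key
\[
K_i=\bigl(K_i(l,a):1\le l\le D,\ 0\le a<D\bigr),
\]
whose components are independent, with $K_i(l,a)$ uniform on $\M_a$.

\item \emph{Readers.} Each time $t$ is a reader with probability $4k/D$. A
reader starts with its \emph{payload}, the element of $\M_0$ whose $l$th
entry is $\sigma_{t-l}\pred{t-l\in S_t}$. It goes through its blocks from
left to right. At the block beginning at $t-D+a$, it replaces its current
message $M\in\M_a$ by the partial map
\begin{equation}\label{eq:layer}
t-i\ \longmapsto\ M+K_i(t-i,a),\qquad i\text{ a probe of the block}.
\end{equation}
The new message belongs to $\M_{a+1}$. Let $Z_t\in\M_D$ be the final message.
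If $t$ is not a reader, $Z_t$ is a blank symbol.

\item \emph{The process.} Put $\omega_i=(\min(\zeta_i,D),\sigma_i,K_i)$ and
$X_i=(\omega_i,Z_i)$.
\end{enumerate}

We call $\omega_i$ the \emph{input} at $i$. The delay, the probes and the
reader indicator of $t$ are its \emph{private variables}. Truncating the
steps at $D$ does not affect any $S_t$. Thus $Z_t$ is a function of
$\omega_{t-D}^{t-1}$ and the private variables of $t$, and $X$ is stationary,
finite-valued and $D$-dependent.

Two properties follow directly from (\ref{eq:layer}).
\begin{itemize}
\item[(H)] \emph{Hiding.} If we average over the keys in a block $I$, the
message leaving $I$ has independent uniform values, whatever message
entered. The resulting law of $Z_t$ depends only on $I$ and the later
blocks, on their probes, and on the keys in the later blocks. Different
readers use disjoint key components.
\item[(R)] \emph{Recovery.} A message of the form (\ref{eq:layer})
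determines $a$ and the set of probes. Together with the key at any one of
those probes, it determines $M$.
\end{itemize}

\begin{lem}\label{lem:blocks}
Fix $t$.
\begin{enumerate}
\item[(i)] A block that meets $S_t$ has length $g$, and the first block does
not meet $S_t$. If $I'$ is the block following $I$, then $|I'|\le2|I|$.
\item[(ii)] If $s\in S_t$ and $s-g\le y<t$, the block containing $y$ is
determined by $S_t\cap[s,t)$.
\item[(iii)] Let $i\in[t-D,t)$, and condition on any values of the inputs
up to time $i$. Then $i\in S_t$ with probability at most $1/g$, and the
block containing $i$ has length $G$ with probability at most $5\sqrt G/g$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Blocks longer than $g$ are clean, and $S_t$ omits the first $g$ times.
If $|I'|\ge4|I|$, then $I'$ is clean and the dyadic parent $J$ of $I$
satisfies $3J\subset3I'$. So $J$ is clean, contrary to the maximality of $I$.

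(ii) Let $J$ be a dyadic interval containing $y$. Then
$3J\supset[y,y+g]$. If $3J$ contains a time before $s$, it therefore
contains $s$. Hence the points of $S_t$ before $s$ have no bearing on
whether $J$ is clean.

(iii) Read backwards in time, the line of $t$ is a renewal process with mean
step $g$ and the stationary delay. For $b<t$, its largest point not
exceeding $b$ equals $b-m$ with probability $q_m/g$, independently of the
inputs up to $b$. This gives the first claim. By (\ref{eq:q}), it also shows
that the line meets a given interval of length $\ell$ containing $i$ with
conditional probability at most $2\sqrt\ell/g$.

If the block of $i$ has length $G<D$, the line meets $3J$, where $J$ is the
dyadic interval of length $2G$ containing $i$. Take $\ell=6G$. For $G=D$ the
asserted bound exceeds $1$.
\end{proof}

The coefficients $\bar\eta_{ij}$ condition only on times $1,\dots,i$. We must
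therefore check that the readers disclose nothing about earlier votes.

\begin{lem}\label{lem:indep}
Given $(\omega_i)_{i\ge1}$, the variables $Z_t$, $t\ge1$, are independent,
and the conditional law of $Z_t$ depends only on $\omega_1^{t-1}$.
Consequently $\mathcal L(X_{i+1}^n\mid X_1^i)=\mathcal L(X_{i+1}^n\mid\omega_1^i)$.
\end{lem}

\begin{proof}
Condition on all votes and on the keys at positive times. The $Z_t$ are
then independent, because they use separate private variables and separate
key components. It suffices to show that the conditional law of $Z_t$ does
not depend on the votes at times $\le0$.

Fix the private variables of a reader $t$. The votes at positive times
determine whether $S_t$ has a point $\le0$. If it has none, there is nothing
to prove. Otherwise they determine the largest such point $s$, and the set
$S_t\cap[s,t)$. Let $I_0$ be the block containing $0$. It is not the first
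block, for then it would contain $s$. Let $I$ be the preceding block and
$y=\max I$.

Either $s\le y$, or $s\in I_0$ and $|I_0|=g$. In both cases $y\ge s-g$. By
Lemma~\ref{lem:blocks}(ii), $I$ and all later blocks are determined by
$S_t\cap[s,t)$. The keys in $I$ have not been conditioned on, so (H)
applies.
\end{proof}

\begin{lem}\label{lem:mixing}
For every $n$, the law of $X_1^n$ satisfies
\begin{equation}\label{eq:eta}
\bar\eta_{ij}\le\frac{300\,kL^2}{\max(3g,\,j-i)},
\end{equation}
and Theorem~\ref{thm:main}(b) holds with $\eps=100kL^2/g$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:indep}, we have to compare two runs of the construction
with prescribed inputs $\omega_1^i$ that differ only at time $i$. Use the
same values of all other primitive variables in both runs.

For $i<t\le i+D$, say that $t$ \emph{touches} $i$ if $i\in S_t$ or if $i$ is
a probe of the block of $t$ containing it. Let $G_t$ be the length of that
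block. The event $i\in S_t$ is the same in both runs. On this event
$G_t=g$, and off it the two sets $S_t$ coincide. So touching and $G_t$ are
the same in both runs. If $t$ does not touch $i$, then $Z_t$ is the same as
well. For $u>0$, Lemma~\ref{lem:blocks}(iii) gives
\begin{equation}\label{eq:touch}
\P\{t\text{ touches }i,\ G_t\ge u\}
\le\frac{\pred{u\le g}}g+\sum_{G\ge\max(g,u)}\frac{5\sqrt G}g\cdot\frac{r_G}G
\le\frac{21L^2}{\max(g,u)},
\end{equation}
where $G$ runs over the dyadic lengths.

Let $E$ be the event that some reader $t\ge j$ touches $i$ with
$G_t\ge(j-i)/3$. There are at most $D$ candidates for $t$, each a reader with
probability $4k/D$. Hence $\P(E)$ is at most the right side of
(\ref{eq:eta}).

The event $E$ does not involve the keys. Condition on all primitive
variables except the keys in the interval $(i,j)$, and suppose that $E$
fails. In each run the $Z_t$, $t\ge j$, are conditionally independent.
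Consider a reader $t\ge j$ that touches $i$. Since $3G_t<j-i$, the block
containing $i$ is not the last one. By Lemma~\ref{lem:blocks}(i), the next
block lies inside $(i,j)$. This block and all later ones are the same in
the two runs: use Lemma~\ref{lem:blocks}(ii) if $i\in S_t$, and the equality
of the sets $S_t$ otherwise. By (H), $Z_t$ has the same conditional law in
both runs. The same is then true of $X_j^n$, which proves (\ref{eq:eta}).

For the second claim take $u=g$ in (\ref{eq:touch}). The two runs differ at
a time $t\in(i,i+D]$ with probability at most $\eps/D$, and never differ
after $i+D$. Given $X_1^{i-1}$, the $i$th martingale difference of $f$
therefore ranges over an interval of length at most
\[
w_i+\frac\eps D\sum_{t=i+1}^{\min(n,i+D)}w_t .
\]
The vector of these lengths has Euclidean norm at most $(1+\eps)|w|$. The
Azuma--Hoeffding inequality completes the proof.
\end{proof}

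Next we show that different readers usually find the same ancestor.

\begin{lem}\label{lem:meet}
For distinct $t,t'\in(D/4,D/2]$, the lines of $t$ and $t'$ have a common
positive point with probability at least $0.99$.
\end{lem}

\begin{proof}
Explore the lines by always advancing the one whose current point is later.
Until they meet, they use different votes. We may therefore compute the
probability for two independent renewal processes.

Let $u_m$ be the probability that $i-m$ is an ancestor of $i$, with $u_0=1$.
The renewal equation and (\ref{eq:q}) give
\[
\sum_mu_mz^m=\frac1{(1-z)q(z)}=q(z)\Bigl(1+\frac{g^{-2}z}{1-z}\Bigr),
\qquad\text{so}\qquad u_m\le q_m+\frac1g .
\]
Let $N$ count the common points in $[1,\ell]$, where $\ell=D/4$. Then
$\E N=\ell/g^2$. Since $u_m^2\le g^{-2}+2q_m/g+1/(m+1)$,
\[
\E N^2=\E N+\frac2{g^2}\sum_{m=1}^{\ell-1}(\ell-m)u_m^2
\le(\E N)^2+(5+2\log D)\,\E N .
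\]
Chebyshev's inequality yields $\P\{N=0\}\le4g^2(5+2\log D)/D\le0.01$.
\end{proof}

\begin{lem}\label{lem:distance}
For every $n\ge2D$, Theorem~\ref{thm:main}(c) holds with $\tau=c\sqrt k$.
\end{lem}

\begin{proof}
By stationarity, and since extra coordinates can be ignored, we may work
with the word $X=X_{-D+1}^{D}$. In this proof, only readers in $(D/4,D/2]$
are counted. Their number $R$ is binomial with mean $k$. The \emph{type} of
a reader is the sign at the earliest positive point of its line, or $0$ if
there is no such point. It can be read from the payload, so by (R) it is a
function of $X$. Let $R_+$ count the readers of type $+1$, and let $\Sigma$
be the sum of the types.

Readers with the same earliest positive point have the same type, and
different points carry independent signs. Lemma~\ref{lem:meet} gives
$\E\Sigma^2\ge0.99\,\E R^2$, hence $\E(R^2-\Sigma^2)\le0.02k^2$. Also
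$R^2-\Sigma^2\ge R(R-|\Sigma|)\ge0$. By the Markov and Chebyshev
inequalities,
\[
\P\{R\ge0.9k,\ R-|\Sigma|\le k/4\}\ge1-\frac{0.02}{0.225}-\frac{100}k\ge0.9 .
\]
On this event $\Sigma\ne0$; we have $R_+\ge0.65k$ if $\Sigma>0$, and
$R_+\le k/4$ if $\Sigma<0$. Reversing all signs shows that
\begin{equation}\label{eq:two}
\P\{R_+\le k/4\}\ge0.45,\qquad \P\{R_+\ge0.65k\}\ge0.45 .
\end{equation}
Let $A$ be the set of words of positive probability with $R_+\le k/4$.

We now choose weights depending on the sample. With $e_i$ the coordinate
vectors, put
\[
w^t=e_t+\sum_{I\text{ block of }t}\ \frac1{r_{|I|}}
\sum_{i\text{ probe of }I}e_i,\qquad w=\sum_{t\text{ reader}}w^t,
\]
where probes are counted with multiplicity. Suppose that $t$ is a reader,
$y\in A$ and $d_{w^t}(X,y)<1$. Then $y$ agrees with $X$ at $t$ and at some
probe of every block of $t$. Since $y$ is a possible outcome of the
construction, (R) applies to it as well. Removing the layers one at a time,
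we find that $t$ is a reader in $y$ with the same payload as in $X$. It
follows that
\begin{equation}\label{eq:far}
\min_{y\in A}d_w(X,y)\ge R_+-k/4 .
\end{equation}

It remains to bound $|w|$. By Lemma~\ref{lem:blocks}(iii), the expected
number of blocks of $t$ of length $G$ is at most $5D/(g\sqrt G)$. There are
at most $CL$ dyadic lengths, so
\begin{equation}\label{eq:energy}
\E\sum_I\frac1{r_{|I|}}\le\sum_G\frac{5D}{g^2L^2}\le C,\qquad
\E\sum_I\frac1{|I|}\le\sum_{G\ge g}\frac{5D}{gG^{3/2}}\le\frac{CL}{\sqrt g}.
\end{equation}
Condition on the readers and their lines. The probes are independent, so
the conditional variances of the coordinates of $w$ add up to at most
$\sum_t\sum_I1/r_{|I|}$. The conditional mean of $w$ is
$\sum_t(e_t+\sum_I\mathbf 1_I/|I|)$, whose squared norm is at most
$2R+2R\sum_t\sum_I1/|I|$. The reader indicators are independent of the
lines. Thus (\ref{eq:energy}) gives
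\[
\E|w|^2\le Ck+Ck^2L/\sqrt g\le2Ck .
\]
With probability at least $0.9$ we have $|w|^2\le20Ck$. Together with
(\ref{eq:two}) and (\ref{eq:far}), this gives $\dT(X,A)\ge c\sqrt k$ with
probability at least $0.35$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $k\ge10^4$ so large that Lemma~\ref{lem:distance} gives (c). Then
choose $g$ so large that $k\le\sqrt g/L$, $100kL^2/g\le\eps$, and
$m\eta_m\ge300k\log^2m$ for all $m\ge3g$. Lemma~\ref{lem:mixing} gives (b),
and gives (a) at lags $m\ge3g$. Smaller lags follow because $\eta$ is
nonincreasing.

For $\eta_m=m^{-\alpha}$, take the largest $g$ with $2D\le n$, and set
$k=g^{1-\alpha}/(300L^2)$. This $k$ is admissible for large $n$, and
Lemma~\ref{lem:mixing} again gives (a) and (b). Since $g^2L\ge cn$, we have
$\sqrt k\ge c\,n^{(1-\alpha)/4}/\log^2n$.
\end{proof}

\begin{rem}
If an infinite alphabet is allowed, one stationary process serves for all
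$\tau$. Take the product of independent processes from
Theorem~\ref{thm:main} with parameters $(2^{-l}\eta,\,l,\,2^{-l}\eps)$,
$l\ge1$. Both bounds in the proof of Lemma~\ref{lem:mixing} add over the
components, while the convex distance to a set defined by one component is
at least the convex distance in that component.
\end{rem}

\section{A linear programming inequality}

We turn to the other side of the threshold. Let $(X,Y)$ be a coupling of
probability measures $\mu$ and $\nu$ on $\X^n$.
\begin{enumerate}
\item Its \emph{cost vector} $c$ and its \emph{move probability} $p$ are
\[
c_j(X)=\P\{X_j\ne Y_j\mid X\},\qquad p(X)=\P\{X\ne Y\mid X\}.
\]
We write $\nrm\cdot$ for the $L^2(\mu)$ norm of a scalar or vector function.
\item Marton's distance \cite{marton96} is $T(\mu,\nu)=\min\nrm c$, the
minimum being over couplings.
\item For a maximal coupling, $\nrm p$ equals
\[
h(\mu,\nu)=\Bigl(\sum_{x:\mu(x)>0}\frac{(\mu(x)-\nu(x))_+^2}{\mu(x)}\Bigr)^{1/2}.
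\]
\end{enumerate}
Since $h(\mu,\nu)^2\le4\sum(\sqrt\mu-\sqrt\nu)^2$, we have
\begin{equation}\label{eq:hell}
h(Q,P),\ h(P,Q)\ \le\ 2\sqrt{H(Q|P)} .
\end{equation}
If two couplings are composed into a Markov chain $X,Y,Z$, then
\begin{equation}\label{eq:compose}
c^{XZ}(X)\le c^{XY}(X)+\E[c^{YZ}(Y)\mid X]
\end{equation}
coordinatewise. In particular, $T$ satisfies the triangle inequality.

A coupling that attains $T$ may move much more often than a maximal one.
The next result reconciles the two objectives.

\begin{thm}\label{thm:lp}
For every $r>0$, there is a coupling of $\mu$ and $\nu$ with
\[
\max\bigl(\nrm c,\ r\nrm p\bigr)\le T(\mu,\nu)+r\,h(\mu,\nu).
\]
\end{thm}

\begin{rem}
The coefficient $1$ in front of $T$ matters, since the theorem will be used
at every scale. The proof regularizes a dual solution by weak infimum
convolution, an operation studied in \cite{grst}.
\end{rem}

\begin{proof}
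Abbreviate the two distances to $T$ and $h$. Let $a$ and $b$ be functions on
the support of $\mu$, with values in $[0,\infty)^n$ and $[0,\infty)$
respectively, and put $u=|a|+b$. By the minimax theorem, applied over
$\nrm a+\nrm b\le1$, it is enough to prove that
\[
\min_{\text{couplings}}\E\bigl[a(X)\cdot c(X)+r\,b(X)p(X)\bigr]\le\nrm u(T+rh).
\]
By linear programming duality, the left side equals $\mu\varphi-\nu\psi$ for
some functions satisfying
\begin{equation}\label{eq:dual}
\varphi(x)-\psi(y)\le d_{a(x)}(x,y)+r\,b(x)\pred{x\ne y},
\qquad \mu(x)>0,\ y\in\X^n .
\end{equation}

For a probability measure $\lambda$, let $d(x,\lambda)$ be the Euclidean norm
of $(\lambda\{y:y_j\ne x_j\})_{j\le n}$. Define
\[
\psi_t(x)=\min\{\lambda\psi:d(x,\lambda)\le t\},\qquad
\tilde\psi=\frac1r\int_0^r\psi_t\,dt .
\]
The function $t\mapsto\psi_t(x)$ is convex and nonincreasing, and
$\psi_0=\psi$. Following $\lambda$ by the minimizers for $\psi_t$ shows that
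$\psi_{s+t}(x)\le\lambda\psi_t$ whenever $d(x,\lambda)\le s$. On the support
of $\mu$, (\ref{eq:dual}) gives
\begin{equation}\label{eq:slope}
\varphi\le\psi,\qquad \varphi\le\psi_t+tu\quad\text{for }t\ge r .
\end{equation}

Fix $x$ in this support, fix $\lambda$, and put $s=d(x,\lambda)$. Suppressing
the argument $x$, we have
\[
\lambda\tilde\psi\ \ge\ \Gamma:=\frac1r\int_s^{s+r}\psi_t\,dt
\ \ge\ \psi_{s+r}\ \ge\ \varphi-su-ru .
\]
We also claim that $\tilde\psi-\Gamma\le\psi-\varphi+su$. If $s\ge r$,
convexity gives
\[
\tilde\psi-\Gamma=\frac1r\int_0^r(\psi_t-\psi_{t+s})\,dt\le\psi-\psi_s ,
\]
while if $s<r$ it gives
\[
\tilde\psi-\Gamma=\frac1r\int_0^s(\psi_t-\psi_{t+r})\,dt\le\frac sr(\psi-\psi_r).
\]
In both cases the claim follows from (\ref{eq:slope}).

Set $e=\min(\psi-\tilde\psi,\,ru)\ge0$ on the support of $\mu$, and $e=0$
elsewhere. The two estimates together say that
\[
\varphi(x)-e(x)\le\lambda\tilde\psi+u(x)\,d(x,\lambda).
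\]
Take for $\lambda$ the law of $Y$ given $X=x$ in a coupling attaining $T$,
and integrate. Since $\tilde\psi\le\psi-e$ and $0\le e\le ru$, the
Cauchy--Schwarz inequality gives
\[
\mu\varphi-\nu\psi\le\nrm uT+(\mu-\nu)e\le\nrm uT+r\nrm uh. \qedhere
\]
\end{proof}

We shall use the following special case. Let $(\mu,\nu)$ be $(Q,P)$ or
$(P,Q)$, and suppose that $H(Q|P)\le H$ and $T(\mu,\nu)\le C\sqrt H$. For
$\delta>0$, the choice $r=\delta C$ and (\ref{eq:hell}) give a coupling with
\begin{equation}\label{eq:lazy}
\nrm c\le(1+2\delta)C\sqrt H,\qquad \nrm p\le(\delta^{-1}+2)\sqrt H .
\end{equation}

\section{Applications to concentration of measure}

\begin{thm}\label{thm:positive}
Suppose that $\eta_m\le K/(m\log^a(m+1))$ for some $a>5$. There is
$C=C(K,a)$ such that, for every finite $\X$, every $n$ and every $P$ on
$\X^n$ that obeys $\eta$,
\begin{equation}\label{eq:transport}
T(Q,P),\ T(P,Q)\ \le\ C\sqrt{H(Q|P)}\qquad\text{for all }Q.
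\end{equation}
Consequently $P$ satisfies (\ref{eq:tal}) with the same $C$.
\end{thm}

\begin{rem}
We split the sequence in two across a short gap and lose a factor close to
$1$. This is the scheme used by Ibragimov \cite{ibr} for variances of sums.
The passage from (\ref{eq:transport}) to (\ref{eq:tal}) is Marton's argument.
\end{rem}

\begin{proof}
Let $C_n$ be the least constant $\ge1$ for which (\ref{eq:transport}) holds
for all laws of length at most $n$ that obey $\eta$. By (\ref{eq:hell}),
$C_n\le2\sqrt n$. The class of laws obeying $\eta$ is closed under deleting
a final segment and under conditioning on an initial one. Moreover,
(\ref{eq:transport}) passes to any marginal: extend $Q$ by the conditional
law under $P$, which preserves the entropy, and project the coupling.

Let $n$ be large, and put $C=C_{\lfloor2n/3\rfloor}$ and
$\ell=\lceil n^{1/4}\rceil$. Fix $P$ and $Q$ with $H=H(Q|P)<\infty$. For
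$n/3\le m\le2n/3-\ell$, split the word into
\[
U=X_1^m,\qquad W=X_{m+1}^{m+\ell},\qquad V=X_{m+\ell+1}^n .
\]
Write $H=H_1+H_2+H_3$ by the chain rule, in the order $U,V,W$. Every coupling
below can be constructed in either direction, with the same bounds.

\emph{Step 1: the conditional laws of $V$ are close.}
Let $P_u$ be the law of $V$ given $U=u$. Both $P_U$ and each $P_u$ satisfy
(\ref{eq:transport}) with constant $C$. Revealing the letters of $u$ one at a
time gives
\[
\nrm{P_u-P_{u'}}_{\mathrm{TV}}\le2\sum_{j>\ell}\eta_j
\le\phi:=K'(\log n)^{1-a}\le\tfrac12 ,
\]
where $K'=K'(K,a)$. We can therefore write
$P_u=(1-\phi)\lambda+\phi\lambda_1$ and
$P_{u'}=(1-\phi)\lambda+\phi\lambda_2$. Each of the four steps in the chain
$\lambda_1,P_u,\lambda,P_{u'},\lambda_2$ has $T$-distance at most
$C\sqrt{\log(1/\phi)}$. Leave the common part in place and use Jensen's
inequality to get
\begin{equation}\label{eq:close}
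T(P_u,P_{u'})\le\sqrt\phi\,T(\lambda_1,\lambda_2)\le\eps^2C,\qquad
\eps:=2\bigl(\phi\log(1/\phi)\bigr)^{1/4}.
\end{equation}

\emph{Step 2: coupling $(U,V)$.}
Let $Q'(u,v)=Q_U(u)P_u(v)$. Coupling conditionally on $U$ joins $Q_{UV}$ and
$Q'$ at cost at most $C\sqrt{H_2}$, and changes only $V$.

To join $Q'$ and $P_{UV}$, first couple the $U$-marginals by (\ref{eq:lazy})
with $\delta=\eps$. Given the resulting pair $(u,u')$, keep $V$ unchanged if
$u=u'$, and use (\ref{eq:close}) otherwise. Given the source value $u$, the
target value $u'$ is independent of the source value of $V$. So the cost on
$U$ is at most $(1+2\eps)C\sqrt{H_1}$. By Minkowski's inequality, the cost on
$V$ is at most $\eps^2C\nrm p\le\eps(1+2\eps)C\sqrt{H_1}$.

Compose the two couplings using (\ref{eq:compose}). The two main costs are
on disjoint coordinates, so their squares add. The distance between $Q_{UV}$
and $P_{UV}$ is thus at most $C'\sqrt H$, where $C'=(1+\eps)(1+2\eps)C$.

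\emph{Step 3: restoring the gap.}
Couple $Q_{UV}$ and $P_{UV}$ by (\ref{eq:lazy}), with constant $C'$ and
$\delta=n^{-1/8}$. Let $Q''$ be the extension of $Q_{UV}$ by the conditional
law of $W$ given $(U,V)$ under $P$. We obtain a coupling of $Q''$ and $P$ by
keeping $W$ when $(U,V)$ does not move and resampling it otherwise. Join $Q$
and $Q''$ by a maximal coupling of $W$ given $(U,V)$. By (\ref{eq:hell}), the
latter has $\nrm p\le2\sqrt{H_3}$.

The composition couples $Q$ and $P$. Its cost outside the gap has norm at
most $(1+2\delta)C'\sqrt H$, and each coordinate $j$ in the gap has
$\nrm{c_j}\le(\delta^{-1}+4)\sqrt H$.

\emph{Step 4: averaging over the gap.}
There are $N\ge n/(4\ell)$ choices of $m$ with disjoint gaps. Average the
corresponding couplings; this averages their cost vectors. Because the gaps
are disjoint, their total contribution to the norm is at most
\[
\sqrt{\ell/N}\,(\delta^{-1}+4)\sqrt H\le20\,n^{-1/8}\sqrt H .
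\]
Choose $b$ with $1<b<(a-1)/4$, so that $\eps=O((\log n)^{-b})$. We have shown
that every law of length $n$ that obeys $\eta$ satisfies
(\ref{eq:transport}) with constant
\[
\bigl(1+O((\log n)^{-b})\bigr)\,C_{\lfloor2n/3\rfloor},
\]
where the implied constant depends only on $K$ and $a$. The passage from
lengths up to $(3/2)^j$ to lengths up to $(3/2)^{j+1}$ therefore costs a
factor $1+O(j^{-b})$. The product converges, which proves
(\ref{eq:transport}).

Finally, let $C=\sup_nC_n$ and $B=\{\dT(\cdot,A)\ge t\}$. We may assume that
$A$ and $B$ have positive probability. Every coupling of $P(\cdot\,|B)$ and
$P(\cdot\,|A)$ has $|c(x)|\ge\dT(x,A)\ge t$. By the triangle inequality,
\[
t\le C\sqrt{\log\frac1{P(B)}}+C\sqrt{\log\frac1{P(A)}}
\le C\sqrt{2\log\frac1{P(A)P(B)}},
\]
which is (\ref{eq:tal}).
\end{proof}

\begin{cor}\label{cor:critical}
For $\alpha>0$, let $C(n,\alpha)$ be the least constant for which
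(\ref{eq:tal}) holds for every finite $\X$ and every law on $\X^n$ with
$\bar\eta_{ij}\le(j-i)^{-\alpha}$. If $\alpha>1$, then
$\sup_nC(n,\alpha)<\infty$. If $\alpha<1$, then $C(n,\alpha)\to\infty$, even
when only stationary processes are considered. For $1/2\le\alpha<1$ and
large $n$,
\[
C(n,\alpha)\ge c\,\frac{n^{(1-\alpha)/4}}{\log^2n}.
\]
\end{cor}

\begin{proof}
The first claim follows from Theorem~\ref{thm:positive}. For the set in
Theorem~\ref{thm:main}(c), inequality (\ref{eq:tal}) forces
$C^2\ge\tau^2/(2\log9)$. This gives the lower bound for $1/2\le\alpha<1$. The
examples for $\alpha=1/2$ also serve for all smaller exponents.
\end{proof}

\begin{thebibliography}{99}

\bibitem{bsw}
Itai Benjamini, Oded Schramm and David B. Wilson, ``Balanced Boolean
functions that can be evaluated so that every input bit is unlikely to be
read.'' \emph{Proc. 37th ACM Symposium on Theory of Computing}, 244--250, 2005.

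\bibitem{chaum}
David Chaum, ``Untraceable electronic mail, return addresses, and digital
pseudonyms.'' \emph{Comm. ACM}, 24(2), 1981.

\bibitem{cckr}
Jean-Ren\'e Chazottes, Pierre Collet, Christof K\"ulske and Frank Redig,
``Concentration inequalities for random fields via coupling.''
\emph{Probab. Theory Related Fields}, 137:201--225, 2007.

\bibitem{grst}
Nathael Gozlan, Cyril Roberto, Paul-Marie Samson and Prasad Tetali,
``Kantorovich duality for general transport costs and applications.''
\emph{J. Funct. Anal.}, 273:3327--3405, 2017.

\bibitem{hs}
Alan Hammond and Scott Sheffield, ``Power law P\'olya's urn and fractional
Brownian motion.'' \emph{Probab. Theory Related Fields}, 157:691--719, 2013.

\bibitem{ibr}
Ildar A. Ibragimov, ``A note on the central limit theorem for dependent
random variables.'' \emph{Theory Probab. Appl.}, 20:135--141, 1975.

\bibitem{kont06}
Leonid Kontorovich, ``A Linear Programming Inequality with Applications to
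Concentration of Measure.'' arXiv preprint, 2006.

\bibitem{krag}
Aryeh Kontorovich and Maxim Raginsky, ``Concentration of measure without
independence: a unified approach via the martingale method.''
arXiv:1602.00721, 2016.

\bibitem{kr}
Leonid Kontorovich and Kavita Ramanan, ``Concentration inequalities for
dependent random variables via the martingale method.''
\emph{Ann. Probab.}, 36:2126--2158, 2008.

\bibitem{marton96}
Katalin Marton, ``A measure concentration inequality for contracting Markov
chains.'' \emph{Geom. Funct. Anal.}, 6:556--571, 1996.

\bibitem{marton03}
Katalin Marton, ``Measure concentration and strong mixing.''
\emph{Studia Sci. Math. Hungar.}, 40:95--113, 2003.

\bibitem{paulin}
Daniel Paulin, ``Concentration inequalities for Markov chains by Marton
couplings and spectral methods.'' \emph{Electron. J. Probab.}, 20, no.~79, 2015.

\bibitem{samson}
Paul-Marie Samson, ``Concentration of measure inequalities for Markov chains
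and $\Phi$-mixing processes.'' \emph{Ann. Probab.}, 28:416--461, 2000.

\bibitem{tal}
Michel Talagrand, ``Concentration of measure and isoperimetric inequalities
in product spaces.'' \emph{Publ. Math. IH\'ES}, 81:73--205, 1995.

\end{thebibliography}
\end{document}
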